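# CONDITIONS FOR CRITICALITY OF ALL CLUSTER POINTS IN SUCCESSIVE LINEAR-QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byrd, Gould, Nocedal, and Waltz proved that their successive linear-quadratic programming (SLQP) algorithms drive a criticality measure to zero along a subsequence. We show that, for their whole class of algorithms, this cannot be extended to the full sequence. It can be extended for a class of radius updates containing the SLIQUE rule, under their assumptions and a weak Łojasiewicz-type condition. The condition holds for semialgebraic, analytic, and convex problems. For smooth problems it is also necessary on every level set that contains a noncritical point. If the two radii are suitably coupled, even the decrease of the linear model per unit radius tends to zero. For nested trust regions and steps comparable to the LP radius, this quantity is square summable over the successful iterations, without the Łojasiewicz-type condition. Finally, we consider an SLQP method with the SLIQUE radii, exact Hessians, and second-order corrections. If it converges to a nondegenerate solution and the penalty parameter is large enough, it identifies the active set in finitely many iterations and converges Q-quadratically.

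## 1. Introduction

We consider the nonlinear program

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\ge 0, \tag{1.1}$$

with $x\in\mathbb R^n$, and its exact penalty function

$$\phi(x)=f(x)+\sigma v(x),\qquad v(x)=\|h(x)\|_1+\|\min(g(x),0)\|_1 . \tag{1.2}$$

An SLQP iteration first solves a linear program (LP), which minimizes a piecewise linear model of $\phi$ in a trust region of radius $r_k$. It then improves the resulting Cauchy step in a second trust region of radius $\Delta_k$, usually by solving an equality-constrained quadratic program (EQP). The code SLIQUE [4] is of this type.

Let $\Psi_k(r)$ be the largest decrease of the linear model at $x_k$ within radius $r$. The main result of Byrd, Gould, Nocedal, and Waltz [5, Theorem 3.8] assumes bounded iterates, Lipschitz derivatives, and bounded model Hessians. It states that a run which does not reach a critical point satisfies $\liminf\Psi_k(1)=0$. This leaves room for noncritical cluster points. It also says nothing about the LP that is actually solved, whose radius is $r_k$ rather than $1$. Identification of the active set and the rate of convergence are left open in [5, section 5].

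Our main result, Theorem 3.6, concerns radius updates that satisfy two conditions, R1 and R2, both met by the SLIQUE rule. Under the assumptions of [5], it gives the following.

(a) If a weak Łojasiewicz-type condition P3 holds at the cluster points, then $\Psi_k(1)\to0$.

(b) If, in addition, $r_k\to0$ along every subsequence on which $\Delta_k\to0$, then the stronger measure $\chi_k=\Psi_k(r_k)/r_k$ tends to zero.

(c) If the LP trust region lies inside the other one and the steps are $O(r_k)$, then $\chi_k$ is square summable over the successful iterations. Here P3 is not needed.

Some additional hypotheses are unavoidable. Without R1, part (a) fails for a quadratic program in one variable. Without P3, it fails for the SLIQUE rule on a $C^\infty$ problem.

Section 2 states the algorithm. Section 3 proves the main theorem, verifies P3 for several classes of problems, and gives the counterexamples. Section 4 applies the theorem to (1.1) and answers the two open questions of [5] for nondegenerate limit points. Section 5 lists what remains open.

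### 1.1. The composite setting

Put $c=(h,g)$, and let $\mathcal L(x,\lambda)=f(x)-\lambda^Tc(x)$. Then

$$\phi(x)=\max_{\lambda\in\Lambda}\mathcal L(x,\lambda), \tag{1.3}$$

where $\Lambda$ is the box given by $|\lambda_i|\le\sigma$ for equalities and $0\le\lambda_i\le\sigma$ for inequalities. Sections 2 and 3 use only (1.3), with $\Lambda$ an arbitrary polytope. They therefore cover every function $\omega(F(x))$ with $F$ smooth and $\omega$ convex and piecewise linear. We write $\nabla\mathcal L$ for the gradient in $x$, and define

$$\ell(x,d)=\max_{\lambda\in\Lambda}\{\mathcal L(x,\lambda)+\nabla\mathcal L(x,\lambda)^Td\},\qquad \ell_k=\ell(x_k,\cdot),\qquad q_k(d)=\ell_k(d)+\tfrac12d^TB_kd,$$

with $B_k$ symmetric.

### 1.2. Earlier results

For two trust regions, the closest work is [5] and its extension to noisy functions by Hansknecht, Kirches, and Manns [13]. Both reach conclusions about a subsequence only.

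With a single trust region, the passage from $\liminf$ to $\lim$ is classical [7, Chapters 6 and 11]. It uses the fact that, away from critical points, the decrease is proportional to the step length. This fails when $r_k\ll\Delta_k$, although we reuse the classical summation argument at one point.

For composite problems with one radius, Cartis, Gould, and Toint [6] bound by $O(\epsilon^{-2})$ the work needed until $\Psi_k(1)\le\epsilon$ first holds. Gratton, Sim, and Toint [12] refine bounds of this kind to $o(\epsilon^{-2})$. Ouyang and Milzarek [17] prove square summability of a normal-map residual for a different trust-region method. Part (c) concerns the whole run and the measure $\chi_k$, which can stay away from zero while $\Psi_k(1)\to0$.

Łojasiewicz inequalities were applied to smooth trust-region methods in [1, 15], and to SQP methods with strongly convex subproblems in [3]. Those analyses bound the step length in terms of the decrease. No such bound is available here. We use the inequality instead to show that the radii stay large compared with the remaining decrease in $\phi$.

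Fletcher and Sainz de la Maza [10] obtained identification and fast local convergence for a different SLQP method, which has no trust region on the EQP. Oberlin and Wright [16] showed that the LP identifies the active set when its radius lies in a range that depends on the distance to the solution. Giallombardo and Ralph [11] studied convergence of the multipliers in a linear trust-region scheme for linear constraints. We know of no earlier proof that the two-radius rule of [4] produces radii for which identification occurs.

## 2. An SLQP algorithm

We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for the polyhedral norm of the LP trust region, and $|\cdot|_*$ for its dual. Fix $\gamma\ge1$ with $|d|/\gamma\le\|d\|\le\gamma|d|$ for all $d$.

**Algorithm 2.1.** Choose $x_0$, radii $r_0,\Delta_0>0$, and constants $0<\rho_u\le\rho_s<1$, $0<\kappa_l\le\kappa_u<1$, $\eta,\tau\in(0,1)$, and $\theta>0$. For $k=0,1,\dots$:

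1. Let $d_k^{\rm LP}$ minimize $\ell_k$ over $|d|\le r_k$. Stop if $\ell_k(d_k^{\rm LP})=\phi(x_k)$.

2. Let $\alpha_k$ be the largest of the numbers $\tau^i\min(1,\Delta_k/\|d_k^{\rm LP}\|)$, $i=0,1,\dots$, for which $d_k^{\rm C}=\alpha_kd_k^{\rm LP}$ satisfies
$$\phi(x_k)-q_k(d_k^{\rm C})\ge\eta\,[\phi(x_k)-\ell_k(d_k^{\rm C})]. \tag{2.1}$$
Choose $d_k$ with $\|d_k\|\le\Delta_k$ and $q_k(d_k)\le q_k(d_k^{\rm C})$.

3. Choose a correction $\hat d_k$ with $\|\hat d_k\|\le\frac12\|d_k\|$ such that $z_k=x_k+d_k+\hat d_k$ satisfies $\phi(z_k)\le\phi(x_k+d_k)$. Set
$$p_k=\phi(x_k)-q_k(d_k),\qquad \rho_k=[\phi(x_k)-\phi(z_k)]/p_k .$$

4. If $\rho_k\ge\rho_s$, take $\Delta_{k+1}\ge\Delta_k$. If not, take $\Delta_{k+1}\in[\kappa_l\|d_k\|,\kappa_u\Delta_k]$.

5. If $\rho_k\ge\rho_u$, the iteration is *successful*. Set $x_{k+1}=z_k$ and take $r_{k+1}\ge|d_k^{\rm C}|$, with $r_{k+1}\le r_k$ when $\alpha_k<1$. If $\rho_k<\rho_u$, set $x_{k+1}=x_k$ and take $r_{k+1}\in[\min(\theta|d_k|,r_k),\,r_k]$.

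With $\hat d_k=0$ this is Algorithm 2.1 of [5], where $r_k$ is called $\Delta_k^{\rm LP}$. We say that iteration $k$ *backtracks* if $i>0$ in step 2.

We study runs whose radii satisfy the following conditions for some $\nu>1$, $\kappa\in(0,1)$, and $r_{\max}\ge r_0$.

**R1.** If iteration $k$ is successful and $\alpha_k=1$, then $r_{k+1}\ge\min\{r_{\max},\ \nu r_k,\ \nu\max(|d_k|,|d_k^{\rm C}|)\}$.

**R2.** For all $k$, $\ \kappa r_k\le r_{k+1}\le r_{\max}$ and $\Delta_{k+1}\le\Delta_k/\kappa$.

By the *SLIQUE rule* we mean the following update, taken from [4], with $\rho_u=\rho_s$. Put $m_k=\max(1.2|d_k|,\,1.2|d_k^{\rm C}|,\,0.1r_k)$ and

$$r_{k+1}=\begin{cases}\min(m_k,7r_k)&\text{if $k$ is successful and }\alpha_k=1,\\ \min(m_k,r_k)&\text{if $k$ is successful and }\alpha_k<1,\\ \min\{\max(0.5|d_k|,0.1r_k),\,r_k\}&\text{otherwise.}\end{cases} \tag{2.2}$$

The second radius satisfies $\Delta_k\le\Delta_{k+1}\le\max(\Delta_k,7\|d_k\|)$ after a success, and $\Delta_{k+1}=\frac12\|d_k\|$ after a failure.

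Successful steps satisfy $\|d_k\|\le2\|x_{k+1}-x_k\|$. If the iterates are bounded, then $\Delta_k$ is bounded under this rule, and hence so is $r_k$. Thus R1 and R2 hold with $\nu=1.2$ and $\kappa=0.1$.

## 3. Convergence results for a fixed penalty function

We retain the assumptions of [5].

**P1.** The derivatives of $f$ and $c$ are Lipschitz continuous on a bounded convex set $X$ whose interior contains the closure of $\{x_k\}$.

**P2.** There is $\beta>0$ with $|d^TB_kd|\le\beta|d|^2$ for all $k$ and $d$.

Choose $\delta_0\in(0,r_{\max}]$ such that $x_k+d\in X$ whenever $|d|\le\delta_0$. Choose $L_0,L_1$ such that, for all $x,z\in X$ and $\lambda\in\Lambda$,

$$|\nabla\mathcal L(x,\lambda)|_*\le L_0,\qquad|\nabla\mathcal L(z,\lambda)-\nabla\mathcal L(x,\lambda)|_*\le L_1|z-x|.$$

Then $\phi(z)$ and $\ell(x,z-x)$ differ by at most $\frac12L_1|z-x|^2$. Define

$$\Psi(x,r)=\phi(x)-\min_{|d|\le r}\ell(x,d),\qquad\chi(x,r)=\frac{\Psi(x,r)}{r},\qquad\Gamma(x,\lambda)=\phi(x)-\mathcal L(x,\lambda)\ge0 .$$

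A point $x$ is *critical* if $\Psi(x,1)=0$. The minimax theorem gives

$$\chi(x,r)=\min_{\lambda\in\Lambda}\Big\{\frac{\Gamma(x,\lambda)}r+|\nabla\mathcal L(x,\lambda)|_*\Big\}. \tag{3.1}$$

Hence $\chi$ is continuous, $\chi\le L_0$ on $X$, and

$$\chi(x,t)\le\max(1,r/t)\,\chi(x,r)\qquad\text{for all }r,t>0. \tag{3.2}$$

We abbreviate

$$\Psi_k(r)=\Psi(x_k,r),\qquad\chi_k=\chi(x_k,r_k),\qquad s_k=\min(r_k,\Delta_k/\gamma).$$

By (3.2), $\Psi_k(1)\le\max(1,r_{\max})\chi_k$. There is no converse bound: if $\phi$ is the absolute value on $\mathbb R$ and $x_k\to0$ with $r_k\le|x_k|$, then $\chi_k=1$.

Let $\lambda_k$ be a minimizer in (3.1) for $(x_k,r_k)$. It is a multiplier vector for the LP. The pair $(d_k^{\rm LP},\lambda_k)$ is a saddle point of $\mathcal L(x_k,\lambda)+\nabla\mathcal L(x_k,\lambda)^Td$ over $|d|\le r_k$ and $\lambda\in\Lambda$.

The one new assumption on the problem is a property of a point $x_*$.

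**P3.** For every $\epsilon>0$ there is $\delta>0$ such that
$$\phi(x)-\phi(x_*)\le\epsilon\,\chi(x,\delta)\qquad\text{whenever }|x-x_*|\le\delta .$$

If $\phi=f$ is smooth, P3 says that $f(x)-f(x_*)\le o(\|\nabla f(x)\|)$ as $x\to x_*$. Section 3.1 shows that P3 holds widely.

In the results up to Theorem 3.6, we assume P1, P2, R1, and R2, and that the algorithm does not stop. We begin with estimates similar to Lemmas 3.3–3.5 of [5], but expressed in terms of $\chi_k$.

**Lemma 3.1.** *There are constants $b,C_1>0$ such that, for all $k$:*

(i) *if iteration $k$ backtracks, then $\chi_k\le C_1|d_k^{\rm C}|$;*

(ii) *$p_k\ge b\,\chi_k\min(s_k,\chi_k)$;*

(iii) *if $\rho_k<\rho_s$, then $|d_k|^2\ge b\,\chi_k\min(s_k,\chi_k)$.*

*Proof.* By convexity, $\phi(x_k)-\ell_k(ad_k^{\rm LP})\ge ar_k\chi_k$ for $a\in[0,1]$. If the iteration backtracks, then (2.1) fails for $a=\alpha_k/\tau$, so

$$\tfrac12\beta a^2|d_k^{\rm LP}|^2>(1-\eta)ar_k\chi_k\ge(1-\eta)a|d_k^{\rm LP}|\chi_k .$$

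This proves (i), with $C_1=\beta/(2\tau(1-\eta))$.

Next, $p_k\ge\eta\alpha_kr_k\chi_k$ by (2.1). Without backtracking, $\alpha_kr_k\ge s_k$. With backtracking, $\alpha_kr_k\ge|d_k^{\rm C}|\ge\chi_k/C_1$. This proves (ii).

For (iii), suppose first that $|d_k|\le\delta_0$. Then

$$(1-\rho_s)p_k<\phi(z_k)-q_k(d_k)\le\tfrac12(L_1+\beta)|d_k|^2,$$

and we apply (ii). If $|d_k|>\delta_0$, we use $\chi_k\min(s_k,\chi_k)\le L_0^2$. In both cases (iii) holds after decreasing $b$. □

Call iteration $k$ *interior* if it is successful, $\alpha_k=1$, and $r_{k+1}<\min(\nu r_k,\delta_0)$. At such an iteration $\chi_k$ may be large. The next lemma shows that the trial point is nevertheless nearly critical at the scale of the new radius.

**Lemma 3.2.** *If iteration $k$ is interior, then $|d_k|\le r_{k+1}$ and*
$$\chi(x_k+d_k,\,r_{k+1})\le(\beta+2L_1)\,r_{k+1}.$$

*Proof.* Put $t=r_{k+1}$. By R1, $\nu\max(|d_k|,|d_k^{\rm C}|)\le t<\nu r_k$. Thus $d_k^{\rm LP}=d_k^{\rm C}$ lies in the interior of the LP trust region. The saddle point property gives $\nabla\mathcal L(x_k,\lambda_k)=0$ and $\mathcal L(x_k,\lambda_k)=\ell_k(d_k^{\rm C})$.

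Let $z=x_k+d_k\in X$. Since $q_k(d_k)\le q_k(d_k^{\rm C})$,

$$\phi(z)\le\ell_k(d_k^{\rm C})+(\beta+\tfrac12L_1)t^2,\qquad \mathcal L(z,\lambda_k)\ge\ell_k(d_k^{\rm C})-\tfrac12L_1t^2 .$$

Therefore $\Gamma(z,\lambda_k)\le(\beta+L_1)t^2$. Also $|\nabla\mathcal L(z,\lambda_k)|_*\le L_1t$, and (3.1) completes the proof. □

We can now describe when the radii may fall and when they must grow.

**Lemma 3.3.** *There is a constant $C\ge\max(1,\beta+2L_1)$ with the following properties.*

(i) *If $s_{k+1}<s_k$, then either $\chi_k\le Cs_{k+1}$, or iteration $k$ is interior and $s_{k+1}=r_{k+1}$.*

(ii) *Suppose that $\chi_k>Cr_k$, that $\Delta_k\ge\gamma r_k$, and that iteration $k$ is not interior. Then $\Delta_{k+1}\ge\min(\Delta_k,\nu\gamma r_k)$. Moreover, $r_{k+1}\ge\nu r_k$ if the iteration is successful, and $r_{k+1}=r_k$ otherwise.*

*Proof.* (i) Suppose first that $s_{k+1}=\Delta_{k+1}/\gamma$, or that $s_{k+1}=r_{k+1}$ and the iteration is unsuccessful. The radius in question has decreased. Hence $\rho_k<\rho_s$ and $s_{k+1}\ge\min(\kappa_l/\gamma^2,\theta)|d_k|$. Lemma 3.1(iii) gives

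$$s_{k+1}^2\ge b'\chi_k\min(s_{k+1},\chi_k)$$

for a constant $b'>0$. It follows that $\chi_k\le\max(1,1/b')s_{k+1}$.

In the remaining case the iteration is successful and $s_{k+1}=r_{k+1}\ge|d_k^{\rm C}|$. If it backtracks, Lemma 3.1(i) applies. If it does not, then $\alpha_k=1$, since otherwise $|d_k^{\rm C}|\ge\Delta_k/\gamma\ge s_k$. As $r_{k+1}<r_k$, either the iteration is interior or $r_{k+1}\ge\delta_0$. In the latter case $\chi_k\le(L_0/\delta_0)s_{k+1}$.

(ii) Here $s_k=r_k$. Taking $C\ge C_1$ excludes backtracking, so $\alpha_k=1$. Taking $C\ge\nu L_0/\delta_0$ gives $\nu r_k<\delta_0$. A successful iteration that is not interior therefore has $r_{k+1}\ge\nu r_k$.

If $\rho_k<\rho_s$, then $|d_k|^2\ge bCr_k^2$ by Lemma 3.1(iii). For $C$ large enough, this implies $\theta|d_k|\ge r_k$ and $\kappa_l\|d_k\|\ge\nu\gamma r_k$. Steps 4 and 5 give the remaining assertions. □

**Corollary 3.4.** *There are infinitely many successful iterations.*

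*Proof.* Otherwise $x_k$ is eventually equal to a noncritical point $x$, and $\Delta_k\to0$. Then $s_{k+1}<s_k$ infinitely often. For large such $k$, Lemma 3.3(i) gives $0<\chi(x,r_{\max})\le\chi_k\le Cs_{k+1}\to0$, a contradiction. □

Let $X_*$ be the compact set of cluster points of $\{x_k\}$. On $X_*$ the function $\phi$ equals $\phi_*=\lim\phi(x_k)$. Put

$$G_k=\phi(x_k)-\phi_* .$$

This sequence is nonincreasing, tends to zero, and is positive by Corollary 3.4.

The next lemma is the key step. It shows that the smaller radius can be as small as $O(G_k)$ only after $\Delta$ has collapsed while the LP radius was still large. After such a collapse, long steps are impossible.

**Lemma 3.5.** *Let P3 hold at every point of $X_*$. Suppose that $s_k\le AG_k$ for a constant $A$ and all $k$ in an infinite set $\mathcal K$. Then there are constants $\delta,D>0$ and, for large $k\in\mathcal K$, indices $j=j(k)<k$ with $j(k)\to\infty$, such that:*

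(i) *$r_{j+1}\ge\kappa\delta$, while $\Delta_{j+1}$, $\|d_j\|$, and $\chi_j$ tend to zero;*

(ii) *$s_i\le s_k$ and $\Delta_i\le Ds_i$ for $j<i\le k$.*

*Proof.* Put $\epsilon=1/(2\nu CA)$. By P3, (3.2), and a finite covering of $X_*$, there is $\delta\in(0,\delta_0]$ such that

$$\phi(x)-\phi_*\le\epsilon\chi(x,r)\qquad\text{if }\operatorname{dist}(x,X_*)\le2\delta\text{ and }0<r\le\delta. \tag{3.3}$$

Distances here are measured in $|\cdot|$.

We have $s_k\to0$ along $\mathcal K$. For large $k\in\mathcal K$, let $j$ be the largest index below $k$ with $s_{j+1}<s_j$. Then

$$s_{j+1}\le s_{j+2}\le\dots\le s_k\le AG_k ,$$

so $s_{j+1}\to0$ and $j\to\infty$. Take $k$ so large that $\nu s_k<\kappa\delta$ and $\operatorname{dist}(x_i,X_*)\le\delta$ for all $i\ge j$. We first observe that

$$\text{no interior iteration $i$ with $j\le i<k$ has }r_{i+1}\le\nu s_k. \tag{3.4}$$

Indeed, for such an $i$, Lemma 3.2 and (3.3) would give

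$$G_k\le\phi(x_i+d_i)-\phi_*\le\epsilon Cr_{i+1}\le\epsilon C\nu AG_k=\tfrac12G_k .$$

*Proof of (i).* By (3.4) and Lemma 3.3(i),

$$\chi_j\le Cs_{j+1}\le CAG_j<G_j/\epsilon . \tag{3.5}$$

In view of (3.3), this forces $r_j>\delta$. By R2, $r_{j+1}\ge\kappa\delta>s_{j+1}$. Thus $s_{j+1}=\Delta_{j+1}/\gamma$ and $\Delta_{j+1}<\Delta_j$. Step 4 now gives $\kappa_l\|d_j\|\le\Delta_{j+1}\le\gamma s_k\to0$. Finally, $\chi_j\to0$ by (3.5).

*Proof of (ii).* Put $R=r_{\max}/\delta$. From (3.3), (3.2), and (3.5),

$$s_k\le AG_j\le A\epsilon\chi(x_j,\delta)\le A\epsilon R\chi_j\le Rs_{j+1}. \tag{3.6}$$

Call an iteration $i$ with $j<i<k$ *wide* if it is successful and $\Delta_i\ge\nu\gamma r_i$. A wide iteration has $r_i=s_i\le s_k$. By (3.4) it is not interior, and by (3.3),

$$\chi_i\ge G_k/\epsilon\ge2\nu Cs_k>Cr_i .$$

Lemma 3.3(ii) therefore gives $s_{i+1}\ge\nu s_i$. By (3.6), there are at most $N=\log R/\log\nu$ wide iterations.

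Now consider how $\Delta_i$ changes for $j<i<k$. A wide iteration multiplies it by at most $1/\kappa$. Any other successful iteration has $\Delta_i\le\nu\gamma s_i$, and hence $\Delta_{i+1}\le\nu\gamma s_k/\kappa$. An unsuccessful iteration decreases it. Since $\Delta_{j+1}\le\gamma s_k$, we conclude that

$$\Delta_i\le\kappa^{-N-1}\nu\gamma s_k\le\kappa^{-N-1}\nu\gamma R\,s_i\qquad\text{for } j<i\le k.\qquad\square$$

We can now prove the main result. Let $\mathcal S$ denote the set of successful iterations.

**Theorem 3.6.** *Suppose that Algorithm 2.1 does not stop and that P1, P2, R1, and R2 hold.*

(a) *If P3 holds at every cluster point of $\{x_k\}$, then*
$$\lim_{k\to\infty}\Psi_k(1)=0 .$$
*In particular, every cluster point is critical.*

(b) *Suppose, in addition, that $r_k\to0$ along every subsequence on which $\Delta_k\to0$. This is so, for example, if $r_k\to0$ or if $r_k=O(\Delta_k)$. Then*
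$$\lim_{k\to\infty}\frac{\phi(x_k)-\phi_*}{\min(r_k,\Delta_k)}=0\qquad\text{and}\qquad\lim_{k\to\infty}\frac{\Psi_k(r_k)}{r_k}=0 .$$

(c) *Without P3, suppose that $\gamma r_k\le\Delta_k$ and $|d_k|\le Kr_k$ for all $k$ and some constant $K$. Then $\chi_k\to0$ and*
$$\sum_{k\in\mathcal S}\chi_k^2\le C'\,[\phi(x_0)-\phi_*],$$
*where $C'$ depends only on $r_0$, $K$, and the constants in the algorithm and the assumptions.*

*Proof.* If $k$ is unsuccessful and $k'$ is the next successful iteration, then $x_{k'}=x_k$ and $r_{k'}\le r_k$. Hence $\Psi_k(1)=\Psi_{k'}(1)$ and $\chi_k\le\chi_{k'}$. It therefore suffices to prove that these two measures tend to zero along $\mathcal S$. By Lemma 3.1(ii),

$$G_k-G_{k+1}\ge\rho_ub\,\chi_k\min(s_k,\chi_k)\qquad\text{for }k\in\mathcal S. \tag{3.7}$$

(a) Suppose that $\Psi_k(1)\ge2\epsilon>0$ on an infinite set $\mathcal K\subset\mathcal S$. Whenever $\Psi_i(1)\ge\epsilon$, we have $\chi_i\ge\epsilon/\max(1,r_{\max})$. Since the left side of (3.7) tends to zero, there is a constant $A$ such that

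$$s_i\le A(G_i-G_{i+1})\qquad\text{for all large $i\in\mathcal S$ with }\Psi_i(1)\ge\epsilon. \tag{3.8}$$

In particular, Lemma 3.5 applies to $\mathcal K$.

Since $\chi_j\to0$, we have $\Psi_j(1)<\epsilon$ for large $k\in\mathcal K$. Let $l$ be the last index in $[j,k)$ with $\Psi_l(1)<\epsilon$. Then $\|d_l\|\to0$, by Lemma 3.5(i) if $l=j$ and by Lemma 3.5(ii) if $l>j$. Lemma 3.5(ii) and (3.8) now give

$$\|x_k-x_l\|\le\tfrac32\|d_l\|+\tfrac32\sum_{i\in\mathcal S,\ l<i<k}\Delta_i\le\tfrac32\|d_l\|+\tfrac32DA\,G_l\to0 .$$

But $\Psi_k(1)-\Psi_l(1)>\epsilon$. This contradicts the uniform continuity of $\Psi(\cdot,1)$ on the closure of the iterates.

(b) If $G_k/s_k$ did not tend to zero, Lemma 3.5(i) would give a subsequence with $\Delta_{j+1}\to0$ and $r_{j+1}\ge\kappa\delta$. This is excluded by hypothesis, so $G_k/s_k\to0$. For $k\in\mathcal S$, (3.7) yields

$$\chi_k\le\max\Big\{\frac{G_k}{\rho_ub\,s_k},\ \Big(\frac{G_k}{\rho_ub}\Big)^{1/2}\Big\}\to0 .$$

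(c) Define

$$E(x)=\min_{\lambda\in\Lambda}\big(\Gamma(x,\lambda)+|\nabla\mathcal L(x,\lambda)|_*^2\big)^{1/2}.$$

By (3.1),

$$\chi(x,r)\le E(x)^2/r+E(x),\qquad\text{and}\qquad\chi(x,r)\le Cr\ \Longrightarrow\ E(x)\le(C+1)r. \tag{3.9}$$

Let $x,z\in X$ with $\phi(z)\le\phi(x)$, and put $t=|z-x|$. For every $\lambda\in\Lambda$,

$$\Gamma(z,\lambda)\le\Gamma(x,\lambda)+t|\nabla\mathcal L(x,\lambda)|_*+\tfrac12L_1t^2,\qquad|\nabla\mathcal L(z,\lambda)|_*\le|\nabla\mathcal L(x,\lambda)|_*+L_1t .$$

Choosing the $\lambda$ that attains $E(x)$, we obtain

$$E(z)\le E(x)+(L_1+1)|z-x|. \tag{3.10}$$

We claim that $u_k=E(x_k)/r_k$ is bounded. We have $u_0\le L_0/r_0$. By (3.10) and the bound on the steps, $E(x_{k+1})\le E(x_k)+K'r_k$ for a constant $K'$. There are three cases.

- If $\chi_k\le Cr_k$, then $u_{k+1}\le(C+1+K')/\kappa$ by (3.9) and R2.
- If $k$ is interior, then $E(x_k+d_k)\le(C+1)r_{k+1}$ by Lemma 3.2 and (3.9). Also $|\hat d_k|\le\frac12\gamma^2r_{k+1}$. Applying (3.10) to $x_k+d_k$ and $x_{k+1}$ gives $u_{k+1}\le C+1+\frac12\gamma^2(L_1+1)$.
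- Otherwise Lemma 3.3(ii) applies. Then $u_{k+1}=u_k$ if $k\notin\mathcal S$, and $u_{k+1}\le(u_k+K')/\nu$ if $k\in\mathcal S$.

Since $\nu>1$, it follows by induction that $u_k\le U$ for a constant $U$. By (3.9), $\chi_k\le(U^2+U)r_k$, and here $r_k=s_k$. The right side of (3.7) is therefore at least a constant multiple of $\chi_k^2$. Summing over $\mathcal S$ completes the proof. □

By part (c), at most $O(\epsilon^{-2})$ successful iterations of the entire run have $\chi_k>\epsilon$. Its hypotheses hold, for instance, in the following method. Let $\rho_u=\rho_s$, and let $\Delta_k$ be a fixed multiple of $r_k$, with factor at least $\gamma$. Halve $r_k$ after a failure, double it (up to $r_{\max}$) after a success with $\alpha_k=1$, and keep it otherwise. This includes successive linear programming with one trust region.

### 3.1. Problems that satisfy P3

We use two facts about sets and functions definable in an o-minimal structure [8, section 4].

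- Every point in the closure of a definable set is the limit, as $t\downarrow0$, of a definable curve in that set.
- Every definable function on $(0,t_0)$ is $C^1$ and monotone on some $(0,t_1)$.

Semialgebraic functions are definable. So are real analytic functions restricted to small closed balls.

**Proposition 3.7.** *Let $f$ and $c$ be $C^1$. Each of the following conditions implies P3 at $x_*$.*

(i) *$\mathcal L(\cdot,\lambda)$ is convex for every $\lambda\in\Lambda$.*

(ii) *$f$ and $c$ are definable, in one o-minimal structure, on a ball around $x_*$.*

(iii) *$f$ and $c$ are $C^2$, and $\phi(x)-\phi(x_*)\ge a\|x-x_*\|^2$ near $x_*$ for some $a>0$.*

The proof of (ii) adapts the curve selection technique behind gradient inequalities such as that of [14]. Part (iii) is related to Anitescu's result on isolated stationary points [2].

*Proof.* Put $G=\phi(x)-\phi(x_*)$. In case (i), $\ell(x,x_*-x)\le\phi(x_*)$. Hence $G\le\delta\chi(x,\delta)$ when $|x-x_*|\le\delta$, which gives P3.

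For the other cases, let $f_1,\dots,f_m$ be the functions $\mathcal L(\cdot,\lambda)$ at the vertices of $\Lambda$. For $\mu$ in the unit simplex, write $\mathcal L(x,\mu)=\sum_i\mu_if_i(x)$. Then $\Gamma(x,\mu)=\sum_i\mu_iw_i$, where $w_i=\phi(x)-f_i(x)\ge0$.

Suppose that P3 fails. By (3.1), there is $\epsilon>0$ such that the set of triples $(x,\mu,\delta)$ satisfying

$$\delta>0,\qquad|x-x_*|\le\delta,\qquad G>\epsilon\big(\Gamma(x,\mu)/\delta+|\nabla\mathcal L(x,\mu)|_*\big)$$

has a point $(x_*,\mu^*,0)$ in its closure. As we approach that point within the set,

$$G>0,\qquad\Gamma(x,\mu)=o(G),\qquad\nabla\mathcal L(x,\mu)=O(G). \tag{3.11}$$

(ii) Approach the point along a definable curve. For small $t$, the function $G(t)$ and all coordinates of $x(t)$ and $\mu(t)$ are $C^1$ and monotone. Since $G$ is positive and tends to zero as $t\downarrow0$, it is nondecreasing. Because $\sum_i\mu_i'=0$,

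$$\frac{d}{dt}\mathcal L(x,\mu)=\nabla\mathcal L(x,\mu)^Tx'-\sum_i\mu_i'w_i .$$

If $\mu_i$ is nondecreasing, then $-\mu_i'w_i\le0$. Otherwise $\mu_i^*>0$, and $w_i\le2\Gamma/\mu_i^*=O(G)$ for small $t$. Thus the derivative is at most a constant times $G(t)(\|x'\|_1+\|\mu'\|_1)$. Integrating from $0$ to $t$ and using monotonicity, we get

$$G-\Gamma=\mathcal L(x,\mu)-\phi(x_*)\le O(G)\,\big(\|x-x_*\|_1+\|\mu-\mu^*\|_1\big)=o(G).$$

This contradicts (3.11).

(iii) Approach the point along a sequence. Put $z=x-x_*$, so that $\|z\|^2=O(G)$, and let $H=\nabla^2\mathcal L(x_*,\mu^*)$. By (3.11), $\nabla\mathcal L(x_*,\mu^*)=0$ and $\mathcal L(x_*,\mu^*)=\phi(x_*)$.

Eventually $\mu^*\le2\mu$ componentwise, so $\Gamma(x,\mu^*)=o(G)$. Expanding $\mathcal L(\cdot,\mu^*)$ about $x_*$ gives $\frac12z^THz=G+o(G)$. Expanding $\mathcal L(\cdot,\mu)$ about $x$ then gives

$$\phi(x_*)\ge\mathcal L(x_*,\mu)=\mathcal L(x,\mu)-\nabla\mathcal L(x,\mu)^Tz+\tfrac12z^THz+o(G)=\phi(x_*)+2G+o(G),$$

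which is impossible. □

### 3.2. The need for R1 and P3

The first example shows that $\liminf$ cannot be replaced by $\lim$ in Theorem 3.8 of [5]. It satisfies P1, P2, P3, and R2, and it uses no corrections.

**Example 3.8.** Minimize $x-x^2$ subject to $x\ge0$, so that $\phi(x)=x-x^2+\sigma\max(-x,0)$. Choose $\sigma>4$ with $(\sigma-4)/(\sigma-1)\ge\rho_s$. For a small $t_0>0$, put $t_j=t_0\sigma^{-j}$ and

$$x_{2j}=-t_j,\quad r_{2j}=\sigma t_j,\qquad x_{2j+1}=1-3t_j,\quad r_{2j+1}=t_j,\qquad\Delta_k=2 .$$

Let $d_k=x_{k+1}-x_k$, and take

$$B_{2j}=-2-2\,[\phi(x_{2j+1})+t_j^2]/d_{2j}^2,\qquad B_{2j+1}=-2 .$$

We check that this is a run of Algorithm 2.1. At both iterations $2j$ and $2j+1$, we have $d^{\rm LP}_k=t_j$. Since $B_k<0$, we also have $\alpha_k=1$. Thus $r_{k+1}=|d_k^{\rm C}|$, as step 5 permits. Note that

$$q_k(d)=\phi(x_k+d)+\tfrac12(B_k+2)d^2 .$$

For $k=2j$, we find $q_k(d_k)=-t_j^2\le q_k(d_k^{\rm C})=O(t_j^3)$, and $\rho_k=(\sigma-4+8t_j)/(\sigma-1)\ge\rho_s$. For $k=2j+1$, we find $q_k(d_k)<t_j\le2t_j-4t_j^2=q_k(d_k^{\rm C})$, and $\rho_k=1$.

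Every step is therefore accepted, and $B_k$ converges to the exact Hessian. Yet $x_{2j+1}\to1$, where $\phi'(1)=-1$.

The next result shows that, for smooth problems, P3 is exactly the condition required.

**Proposition 3.9.** *Let $\phi=f$ have a Lipschitz gradient on $\mathbb R^n$. Suppose that P3 fails at $x_*$, and that some point $\bar x$ has $f(\bar x)=f(x_*)$ and $\nabla f(\bar x)\ne0$. Then there is a run of Algorithm 2.1 with the SLIQUE rule that satisfies P1 and P2 and has $\bar x$ as a cluster point.*

*Proof.* Assume that $f(x_*)=0$, and let $L$ be the Euclidean Lipschitz constant of $\nabla f$. For some $\epsilon>0$, the point $x_*$ lies in the closure of the open set $U=\{y: f(y)>\epsilon\|\nabla f(y)\|\}$.

Points of $U$ with nonzero gradient also accumulate at $x_*$. To see this, let $y\in U$ have $\nabla f(y)=0$, and move from $y$ toward $x_*$ for as long as the gradient vanishes. Since $f$ stays constant, this motion ends at a point of $U$. Arbitrarily close to that point, the gradient is nonzero.

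Fix a ball containing $x_*$ and $\bar x$ in its interior, and let $\Delta_0$ exceed its diameter. We use two kinds of step, each with $\hat d_k=0$ and $\rho_k\ge1$. In particular, $\Delta_k$ never decreases.

A *jump* from $x$ to $x'$ uses the multiple $B$ of the identity for which $q(x'-x)=f(x')$. Its norm is at most $L$. There is a constant $C_0$ such that $q(d^{\rm C})\ge f(x)-C_0r$ whenever $x$ is in the ball and $r\le1$. The jump is therefore admissible if $f(x')\le f(x)-C_0r$. It multiplies $r$ by at most $7$.

A *gradient step* uses $B=MI$, where $M=\max(2L,168\gamma C_0/\epsilon)$, and moves to $T(x)=x-\nabla f(x)/M$. This step minimizes $q$. By (2.1), $\|d^{\rm C}\|\le2\|\nabla f(x)\|/M$. Hence the new LP radius is at most $\max(r/10,\,3\gamma\|\nabla f(x)\|/M)$. Since $M\ge2L$, the map $T$ is a bijection and $\|\nabla f(T^{-1}y)\|\le2\|\nabla f(y)\|$.

Suppose that the current point $x$ is near $\bar x$, with

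$$f(x)>0,\qquad r\le\min\{1/7,\ f(x)/(2C_0)\}. \tag{3.12}$$

We start the run in such a state. Choose $y\in U$ with $\nabla f(y)\ne0$, and put

$$w=f(y),\qquad N=\lceil2\log_{10}(1/w)\rceil,\qquad y_i=T^{-i}y .$$

Then $0<\|\nabla f(y_i)\|\le2^iw/\epsilon$. Moreover $2^Nw\to0$ as $y\to x_*$, so $y_0,\dots,y_N$ tend to $x_*$ uniformly. Take $y$ so close to $x_*$ that these points lie in the ball, $f(y_N)\le f(x)/2$, and $w\le1/(28C_0)$.

Jump to $y_N$ and take $N$ gradient steps. We arrive at $y$ with

$$r\le\max\Big\{10^{-N},\ \max_{1\le i\le N}10^{1-i}\,\frac{3\gamma2^iw}{\epsilon M}\Big\}\le\frac{w}{28C_0}.$$

Because $\nabla f(\bar x)\ne0$, there is a point within $O(w)$ of $\bar x$ at which $f=w/2$. The jump to this point is admissible, and (3.12) holds again if $w$ is small. Repeating the cycle with $w\to0$ gives the required run. □

For a concrete case, let $f$ be a $C^\infty$ function on $\mathbb R$ equal to $0$ for $x\le0$, to $e^{-1/x}(2+\sin(3/x))$ on $(0,\frac12]$, and to $1-x$ for $x\ge\frac34$. Critical points with positive values accumulate at $x_*=0$, so P3 fails there. We may take $\bar x=1$.

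## 4. Consequences for nonlinear programming

We return to the $\ell_1$ penalty function (1.2). Let $\Psi^v$ be the criticality measure obtained by replacing $\phi$ with $v$.

Algorithm 4.1 of [5] adjusts the penalty parameter so that $\Psi_k(1)\ge\xi\sigma_k\Psi^v(x_k,1)$ for a constant $\xi>0$ [5, Lemma 4.2]. If $\{\sigma_k\}$ is bounded, it is eventually constant. Theorem 4.3 of [5] then provides one cluster point that is a KKT point or a critical point of $v$. We obtain this for all cluster points.

**Corollary 4.1.** *Suppose that $\{\sigma_k\}$ is bounded in Algorithm 4.1 of [5], and that the hypotheses of Theorem 3.6(a) or (c) hold for its final value. Then every feasible cluster point is a KKT point of (1.1), and every infeasible cluster point is critical for $v$.*

*Proof.* We have $\Psi_k(1)\to0$, and hence $\Psi^v(x_k,1)\to0$. Every cluster point is thus critical for both $\phi$ and $v$. At a feasible critical point $x$ of $\phi$, (3.1) provides $\lambda\in\Lambda$ with $\nabla\mathcal L(x,\lambda)=0$ and $\lambda^Tc(x)=\Gamma(x,\lambda)=0$. These are the KKT conditions. □

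### 4.1. Multipliers and the active set

From now on $\sigma$ is fixed. Define the working set

$$\mathcal W_k=\{i:\ c_i(x_k)+\nabla c_i(x_k)^Td_k^{\rm LP}=0\}.$$

For a feasible point $x_*$, let $\mathcal A=\{i:c_i(x_*)=0\}$. We call a KKT point $x_*$ *regular* if:

- the gradients $\nabla c_i(x_*)$, $i\in\mathcal A$, are linearly independent;
- the multiplier $\lambda^*$ has $\lambda_i^*>0$ for every active inequality;
- $\|\lambda^*\|_\infty<\sigma$.

No second-order condition is involved.

**Theorem 4.2.** *Suppose that $\{r_k\}$ is bounded and that, along a subsequence, $x_k$ tends to a feasible point $x_*$ and $\chi_k\to0$. (The last condition is automatic under Theorem 3.6(b) or (c).) Then every cluster point of $\lambda_k$ along the subsequence is a KKT multiplier at $x_*$. If, moreover, $x_*$ is regular and $r_k\to0$ along the subsequence, then $\mathcal W_k=\mathcal A$ for all large $k$ in it.*

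*Proof.* By (3.1), $\Gamma(x_k,\lambda_k)\le r_k\chi_k\to0$ and $|\nabla\mathcal L(x_k,\lambda_k)|_*\le\chi_k\to0$. Passing to the limit gives the KKT conditions.

If $x_*$ is regular, the multiplier is unique, so $\lambda_k\to\lambda^*$. For $i\in\mathcal A$ and large $k$, the component $\lambda_{k,i}$ lies in the interior of its interval. By the saddle point property, $\lambda_k$ maximizes $-\lambda^T(c(x_k)+\nabla c(x_k)^Td_k^{\rm LP})$ over the box $\Lambda$. Hence $i\in\mathcal W_k$.

For $i\notin\mathcal A$, the linearized constraint is positive for large $k$, because $d_k^{\rm LP}\to0$. Thus $i\notin\mathcal W_k$ and $\lambda_{k,i}=0$. □

### 4.2. Rate of convergence

We now specify the steps, following the outline of [4]. Let $B_k=\nabla^2\mathcal L(x_k,\lambda_k)$, and consider the EQP

$$\begin{aligned}\text{minimize}\quad&\nabla\mathcal L(x_k,\lambda_k)^Td+\tfrac12d^TB_kd\\ \text{subject to}\quad&c_i(x_k)+\nabla c_i(x_k)^Td=0\quad(i\in\mathcal W_k),\qquad\|d\|\le\Delta_k .\end{aligned} \tag{4.1}$$

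On the feasible set, the linear term agrees up to a constant with that of $f$ plus the penalty terms violated at $d_k^{\rm LP}$.

We impose the following two rules whenever (4.1) is feasible and its constraint gradients are linearly independent. At other iterations, any choices allowed by Algorithm 2.1 may be made.

**S1.** Let $d_k^{\rm E}$ solve (4.1). The step $d_k$ lies on the segment from $d_k^{\rm C}$ to $d_k^{\rm E}$, and $q_k(d_k)\le\min\{q_k(d_k^{\rm C}),q_k(d_k^{\rm E})\}$.

**S2.** If $\hat d_k=0$ would give $\rho_k<\rho_s$, compute the least-norm solution $\hat d$ of
$$c_i(x_k+d_k)+\nabla c_i(x_k)^T\hat d=0\qquad(i\in\mathcal W_k),$$
and use it if it meets the requirements of step 3. In all other cases, $\hat d_k=0$.

Rule S2 is a second-order correction, an idea due to Fletcher [9].

**Theorem 4.3.** *Let $f$ and $c$ have locally Lipschitz second derivatives. Apply Algorithm 2.1 with the SLIQUE rule, $B_k=\nabla^2\mathcal L(x_k,\lambda_k)$, S1, and S2. Suppose that it generates an infinite sequence converging to a regular KKT point $x_*$. Suppose also that $H=\nabla^2\mathcal L(x_*,\lambda^*)$ is positive definite on the null space of the active constraint gradients.*

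*Then $r_k\to0$. For all large $k$, the iteration is successful, $\mathcal W_k=\mathcal A$, $d_k=d_k^{\rm E}$, and $\|d_k\|<\Delta_k$. Moreover,*
$$\|x_{k+1}-x_*\|=O(\|x_k-x_*\|^2).$$

*Proof.* Conditions P1, P2, R1, and R2 hold because $\{x_k\}$ and $\Lambda$ are bounded. Let $J_k$ be the Jacobian of $c_{\mathcal A}$ at $x_k$, and put

$$e_k=\|x_k-x_*\|,\qquad a_k=\|c_{\mathcal A}(x_k)\|,\qquad y_k=\nabla\mathcal L(x_k,\lambda^*),\qquad Q_k(d)=y_k^Td+\tfrac12d^TB_kd .$$

Both $a_k$ and $y_k$ are $O(e_k)$. Define $\pi(u)=\max_{\lambda\in\Lambda}(\lambda^*-\lambda)^Tu$. Then

$$\phi(x)=\mathcal L(x,\lambda^*)+\pi(c(x)),\qquad q_k(d)=\mathcal L(x_k,\lambda^*)+Q_k(d)+\pi\big(c(x_k)+\nabla c(x_k)^Td\big). \tag{4.2}$$

By regularity, there is $b_0>0$ such that $\pi(u)\ge b_0\|u_{\mathcal A}\|$ for all $u$. If $u_i\ge0$ for all $i\notin\mathcal A$, then also $\pi(u)=O(\|u_{\mathcal A}\|)$.

By the second-order condition, there are $b_1,b_2>0$ such that

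$$d^TBd+b_2\|Jd\|^2\ge b_1\|d\|^2\qquad\text{for all }d, \tag{4.3}$$

whenever $B$ is near $H$ and $J$ is near the Jacobian of $c_{\mathcal A}$ at $x_*$.

Near $x_*$ we have $b_0\|c_{\mathcal A}(x)\|\ge b_2\|c_{\mathcal A}(x)\|^2$. A Taylor expansion in (4.2), together with (4.3), therefore gives

$$\phi(x)-\phi(x_*)\ge\tfrac14b_1\|x-x_*\|^2+\tfrac12b_0\|c_{\mathcal A}(x)\|\qquad\text{near }x_*. \tag{4.4}$$

By Proposition 3.7(iii), P3 holds at $x_*$.

*Step 1: identification.* Since $\ell_k(d_k^{\rm C})\le\phi(x_k)$, (4.2) implies $\|J_kd_k^{\rm C}\|=O(a_k+e_k\|d_k^{\rm C}\|)$. By (2.1), $(d_k^{\rm C})^TB_kd_k^{\rm C}\le2p_k/\eta$. Hence, along any subsequence on which $B_k\to H$, (4.3) gives

$$\|d_k^{\rm C}\|^2=O(p_k+a_k^2). \tag{4.5}$$

Suppose that $|d_k^{\rm C}|\ge\delta>0$ along a subsequence of $\mathcal S$. Along it $r_k\ge\delta$, so $\chi_k\le\chi(x_k,\delta)\to0$. Theorem 4.2 gives $\lambda_k\to\lambda^*$, and thus $B_k\to H$, along this subsequence. Since $p_k\to0$ on $\mathcal S$, this contradicts (4.5).

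Therefore $d_k^{\rm C}\to0$ on $\mathcal S$. Also $d_k\to0$ on $\mathcal S$, because the iterates converge. The set $\mathcal S$ is infinite, so (2.2) gives $r_k\to0$.

Theorems 3.6(b) and 4.2 now apply to the whole sequence. They give $B_k\to H$ and $\mathcal W_k=\mathcal A$ for large $k$. With (4.4), Theorem 3.6(b) also gives

$$a_k=o(\min(r_k,\Delta_k)). \tag{4.6}$$

*Step 2: the predicted reduction.* Let $n_k$ be the least-norm solution of $c_{\mathcal A}(x_k)+J_kn=0$. Then $n_k=O(a_k)$, so (4.6) shows that (4.1) is feasible for large $k$.

The vector $\lambda_k-\lambda^*$ vanishes outside $\mathcal A$. Hence $d_k^{\rm E}$ minimizes $Q_k$ over the feasible set of (4.1). By (4.3), $Q_k$ is strongly convex on this set, and so

$$Q_k(n_k)-Q_k(d_k^{\rm E})\ge\tfrac12b_1\|d_k^{\rm E}-n_k\|^2 .$$

Since $\nabla Q_k(n_k)=O(e_k)$, it follows that $d_k^{\rm E}=O(e_k)$. In particular, $d_k\to0$.

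For large $k$, the last term of $q_k$ in (4.2) vanishes at $n_k$ and at $d_k^{\rm E}$. Since $Q_k(n_k)=o(a_k)$,

$$p_k\ge\phi(x_k)-q_k(d_k^{\rm E})\ge\tfrac12b_0a_k+\tfrac12b_1\|d_k^{\rm E}-n_k\|^2 .$$

Combining this with (4.5) and S1, we obtain

$$a_k+\|d_k\|^2=O(p_k). \tag{4.7}$$

*Step 3: acceptance.* Consider those $k$ at which the uncorrected ratio is below $\rho_s$. For them, $p_k=O(\|d_k\|^2)$, as in the proof of Lemma 3.1(iii). Hence $a_k=O(\|d_k\|^2)$ by (4.7).

Put $w_k=\|c_{\mathcal A}(x_k)+J_kd_k\|$. From $q_k(d_k)\le\phi(x_k)$ and (4.2), we get $w_k=o(\|d_k\|)$. The correction in S2 therefore satisfies

$$\|\hat d\|=O(w_k+\|d_k\|^2)=o(\|d_k\|).$$

At $z=x_k+d_k+\hat d$, we have $c_{\mathcal A}(z)=o(\|\hat d\|)$ and

$$\mathcal L(z,\lambda^*)=\mathcal L(x_k,\lambda^*)+Q_k(d_k)+o(\|d_k\|^2+\|\hat d\|).$$

By (4.2) and (4.7),

$$\phi(z)\le q_k(d_k)-b_0w_k+o(w_k+\|d_k\|^2)\le q_k(d_k)+o(p_k).$$

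For large $k$, the corrected ratio thus exceeds $\rho_s$. In particular $\phi(z)<\phi(x_k+d_k)$, so the correction is used.

We conclude that $\rho_k\ge\rho_s$ for all large $k$. Hence $\Delta_k$ is bounded away from zero, and the trust region in (4.1) is eventually inactive.

*Step 4: the step is $d_k^{\rm E}$.* We now have

$$y_k+B_kd_k^{\rm E}=J_k^T\zeta_k,\qquad\zeta_k=O(e_k). \tag{4.8}$$

Put $t_k=d_k-d_k^{\rm E}$, which tends to zero. For large $k$, S1, (4.2), and (4.3) give

$$0\ge q_k(d_k)-q_k(d_k^{\rm E})\ge\zeta_k^TJ_kt_k+\tfrac12t_k^TB_kt_k+b_0\|J_kt_k\|\ge\tfrac12b_1\|t_k\|^2 .$$

Therefore $d_k=d_k^{\rm E}$.

*Step 5: the rate.* Compare $\lambda_k$ with $\lambda^*$ in (3.1). Since $\Gamma(x_k,\lambda^*)-\Gamma(x_k,\lambda_k)\le a_k\|\lambda_k-\lambda^*\|$,

$$|y_k-J_k^T(\lambda_k-\lambda^*)_{\mathcal A}|_*\le|y_k|_*+\frac{a_k}{r_k}\|\lambda_k-\lambda^*\| .$$

By (4.6) and linear independence, $\lambda_k-\lambda^*=O(e_k)$. Hence $B_k-H=O(e_k)$.

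The usual Newton estimate now applies. By (4.8), the vector $\bar e=x_k+d_k-x_*$ satisfies

$$B_k\bar e-J_k^T\zeta_k=B_k(x_k-x_*)-y_k=O(e_k^2),\qquad J_k\bar e=J_k(x_k-x_*)-c_{\mathcal A}(x_k)=O(e_k^2).$$

The matrix of this system has a uniformly bounded inverse, so $\bar e=O(e_k^2)$. Finally, $w_k=0$, and so $\hat d_k=O(\|d_k\|^2)=O(e_k^2)$. □

## 5. Conclusions and perspectives

The subsequential conclusion of [5] cannot be extended to the full sequence for the class of algorithms considered there. For the SLIQUE radius rule, and under P1 and P2, it can be extended on all semialgebraic, analytic, and convex problems. For smooth problems, P3 marks the exact boundary on any level set that contains a noncritical point. The estimate $\phi(x_k)-\phi_*=o(\min(r_k,\Delta_k))$ of Theorem 3.6(b) connects the global theory to identification and quadratic convergence.

Several questions remain. We have not shown that P3 is necessary for nonsmooth penalty functions, nor that the coupling of the radii in Theorem 3.6(b) is necessary. We have not treated unbounded penalty parameters. Theorem 4.3 assumes convergence of the iterates, exact EQP solutions, and Hessians formed with the LP multipliers. It would be useful to extend it to the inexact EQP solutions and least-squares multipliers used in [4].
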